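# The rate of convergence of an isotonic EM algorithm for grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The EM algorithm of Woodroofe and Zhang fits a non-increasing, piecewise linear density to positive counts. Suppose that the class widths differ by at most a factor $K$, and that no count exceeds $K$ times an earlier count or $K$ times the next one. It is shown that $q\ge2$ iterations from the uniform density bring the log-likelihood per observation within $C(\log q/q)^2$ of its maximum. The constant depends only on $K$, and not on the number of classes or the sample size. Bounds for the iterates and for other positive starting values are also obtained. For the uniform start and $K\ge2$, all of the rates are attained in the worst case, logarithms included. If $K$ is unrestricted, or if the isotonic step is omitted, the error can be of order $1/q$.

*Keywords:* Counts; EM algorithm; Error bound; Isotonic regression; Rate of convergence

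## 1. Introduction

This paper is concerned with the number of iterations needed to compute a monotone density estimate from counts. Such data arise in distance sampling, where detection distances are often recorded by class and their density may be assumed non-increasing; see Buckland et al. (1992). Woodroofe and Zhang (1999) proposed a piecewise linear non-parametric maximum likelihood estimator (NPMLE) for this setting, together with an EM algorithm whose M-step is an isotonic regression. Their main theorem asserts that the iterates converge to the NPMLE if the counts and the starting value are positive. It gives no rate.

General theory supplies a rate of $1/q$ after $q$ iterations. The inequalities of Csiszár and Tusnády (1984) for alternating minimization imply convergence, and they bound the error in the log-likelihood by a divergence divided by $q$. For EM without order restrictions, bounds of this order appear in Iusem (1992), Aubin-Frankowski et al. (2022) and Chu and Li (2026). Clerc et al. (2026) treat EM under convex constraints, bound the smallest of the first $q$ steps, and observe numerically that a constraint can speed convergence. Finer rates for related multiplicative algorithms are given by Nakagawa et al. (2020), Azizian et al. (2022) and Chen and So (2026). Those rates are local, and their constants depend on the particular problem, so they do not say what happens when the grouping is refined.

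It is shown here that the order restriction improves the rate uniformly in the number of classes. If the ratios of widths and counts are bounded by $K$, in the sense of (5) below, then the error in the log-likelihood per observation from the uniform start is at most $C(K)(\log q/q)^2$. For fixed $K$, therefore, $O(\sqrt n\log n)$ iterations bring the log-likelihood of $n$ observations within one unit of its maximum. The general bound requires order $n$ iterations for this. Neither uniqueness of the maximizer nor strict complementarity is assumed, and the limit may be a boundary point.

The algorithm and the condition on the data are described in Section 2. The upper bounds are proved in Section 3. Matching lower bounds are given in Section 4, along with examples showing that neither the dependence on $K$ nor the isotonic step can be dropped.

## 2. The NPMLE

### 2.1. The likelihood function

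Let $0=x_0<\cdots<x_m$ be the class boundaries and $n_1,\ldots,n_m$ the counts. As in Woodroofe and Zhang (1999), all counts are assumed to be positive. Write $n=\sum n_k$, $\pi_k=n_k/n$ and $d_k=x_k-x_{k-1}$. Put $w_k=(d_k+d_{k+1})/2$ for $k=0,\ldots,m$, where $d_0=d_{m+1}=0$.

A piecewise linear function is identified with its values $f=(f_0,\ldots,f_m)$ at the boundaries. Let $\Omega$ be the cone $f_0\ge\cdots\ge f_m\ge0$, and let $\Omega_0$ be the subset on which $\sum w_kf_k=1$. With $s_k(f)=f_{k-1}+f_k$, class $k$ has probability $d_ks_k(f)/2$. Up to a constant, the log-likelihood is

$$l(f)=\sum_{k=1}^m n_k\log s_k(f).\tag{1}$$

An NPMLE is a maximizer of $l$ on the compact set $\Omega_0$.

By strict concavity, all maximizers have the same sums $s_k$. The maximizer itself need not be unique, contrary to a statement in Woodroofe and Zhang (1999). If $m=2$, $x_k=k$ and the counts are $2,1$, then $(\frac43-c,\,c,\,\frac23-c)$ is a maximizer for every $\frac13\le c\le\frac23$. So the limit of the algorithm may depend on the starting value.

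Errors are measured by

$$\Gamma(f)=\frac{\max_{\Omega_0}l-l(f)}{n},\qquad D(g,f)=\sum_{k=0}^m w_kg_k\log\frac{g_k}{f_k},$$

$$\delta_\infty(f,g)=\max_k w_k|f_k-g_k|,\qquad \delta_1(f,g)=\sum_{k=0}^m w_k|f_k-g_k|.$$

None of these depends on the unit of length, and $\delta_1$ bounds the $L^1$ distance between the two densities. The notation $\|f\|=\max_k|f_k|$ is also used.

### 2.2. The EM algorithm

Let

$$R_k(f)=\frac1{w_k}\left[\frac{\pi_k}{s_k(f)}+\frac{\pi_{k+1}}{s_{k+1}(f)}\right],\qquad T_k(f)=f_kR_k(f),\tag{2}$$

for $k=0,\ldots,m$. Here and below, terms involving $\pi_0$ or $\pi_{m+1}$ are omitted. Observe that $\sum w_kT_k(f)=1$. Let $M(f)$ be the non-increasing least squares fit to $T(f)$ with weights $w_k$. The algorithm is

$$f^{q+1}=M(f^q),\qquad f^0\in\Omega_0,\quad f^0_m>0.$$

All iterates are positive and lie in $\Omega_0$.

A *block* of a non-increasing vector is a maximal interval of indices on which it is constant. The description of $h=M(f)$ by a least concave majorant (Robertson et al., 1988, Chapter 1) says that

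$$\sum_{k=0}^j w_k[h_k-T_k(f)]\ge0,\quad\text{with equality if $j$ ends a block of $h$.}\tag{3}$$

Consequently, for $i\le j$,

$$\sum_{k=i}^j w_k[h_k-T_k(f)]\quad\begin{cases}\le0&\text{if $j$ ends a block of $h$,}\\ \ge0&\text{if $i$ begins a block of $h$.}\end{cases}\tag{4}$$

In particular, $\min_{i\le k}T_i(f)\le h_k\le\max_{j\ge k}T_j(f)$.

### 2.3. A condition on the data

The constants below depend on a number $K\ge1$ such that, for $1\le j,k\le m$,

$$d_j\le Kd_k\ \text{ for all } j,k,\qquad n_j\le Kn_k\ \text{ whenever } j\ge k-1.\tag{5}$$

Every set of positive counts satisfies (5) for some $K$. The counts need not be monotone, and $n_1/n_m$ may be exponentially large in $m$.

**Example.** The wooden stake data analysed by Woodroofe and Zhang (1999) satisfy (5) with $K=3$. More generally, suppose that the widths are equal and that the true class probabilities satisfy $p_k\le p_{k-1}\le K_0p_k$. Then (5) holds with $K=3K_0$ whenever $|n_k-np_k|\le np_k/2$ for all $k$. By Chernoff's inequality, this event has probability at least $1-2m\exp(-np_m/12)$.

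## 3. Convergence

The first three lemmas do not use (5). Let $g$ be any maximizer and put $\hat R_k=R_k(g)$, which does not depend on the choice of $g$. Define

$$B(f)=\sum_{k=0}^m w_k(1-\hat R_k)f_k,\qquad \nu_j=\sum_{k=0}^j w_k(1-\hat R_k),\qquad \nu_{-1}=0.$$

Since $\sum w_k\hat R_kf_k=\sum\pi_ks_k(f)/s_k(g)$, we have $B(g)=0$. Differentiating $l$ along segments from $g$ shows that $B\ge0$ on $\Omega_0$, and hence on $\Omega$. Apply this to the indicator of $\{0,\ldots,j\}$, and sum $B(g)$ by parts. With $g_{m+1}=0$, the result is

$$\nu_j\ge0,\quad\text{with equality if } g_j>g_{j+1}.\tag{6}$$

Let $\phi(x)=x-1-\log x$ and $\kappa(x,y)=x\log(x/y)-x+y$, both of which are non-negative. For positive $f\in\Omega_0$, put $V(f)=\sum w_k\hat R_kg_k\log(g_k/f_k)$. Direct substitution gives

$$\Gamma(f)=\sum_{k=1}^m\pi_k\,\phi\!\left(\frac{s_k(f)}{s_k(g)}\right)+B(f),\qquad V(f)=\sum_{k=0}^m w_k\hat R_k\,\kappa(g_k,f_k)+B(f).\tag{7}$$

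The first lemma specializes the inequalities of Csiszár and Tusnády (1984). A proof is included for completeness.

**Lemma 1.** *If $f\in\Omega_0$ is positive and $h=M(f)$, then*

$$\Gamma(f)-\Gamma(h)\ge D(h,f)\qquad\text{and}\qquad V(f)-V(h)\ge\Gamma(f).$$

**Proof.** Jensen's inequality, applied to each $s_k(h)/s_k(f)$, gives

$$\frac{l(h)-l(f)}n\ge\sum w_kT_k(f)\log\frac{h_k}{f_k}.\tag{8}$$

By (3), $\sum w_kT_k(f)\log h_k=\sum w_kh_k\log h_k$. Also $\sum w_kT_k(f)\log f_k\le\sum w_kh_k\log f_k$, because $\log f_k$ is non-increasing. This proves the first assertion.

Next, $R_k(f)/\hat R_k$ is an average of the ratios $s_j(g)/s_j(f)$, $j=k,k+1$, with weights $\pi_j/[w_k\hat R_ks_j(g)]$. So

$$\sum_k w_k\hat R_kg_k\log\frac{R_k(f)}{\hat R_k}\ge\sum_j\pi_j\log\frac{s_j(g)}{s_j(f)}=\Gamma(f).$$

Using $\log x\ge1-1/x$,

$$\sum_k w_k\hat R_kg_k\log\frac{\hat R_kh_k}{T_k(f)}\ge1-\sum_k\frac{w_kg_kT_k(f)}{h_k}\ge0.$$

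The last step holds because $\sum w_k[T_k(f)-h_k]g_k\le0$ on each block of $h$, by (3) and summation by parts. The left sides of the last two displays add to $V(f)-V(h)$. □

**Lemma 2.** *If $f\in\Omega_0$ is positive, $g$ is a maximizer and $z=\|f-g\|$, then $|T_k(f)-\hat R_kg_k|\le z\hat R_k$ for all $k$, and $\|M(f)-g\|\le z$.*

**Proof.** For adjacent indices $j$ and $k$,

$$f_k\frac{g_j+g_k}{f_j+f_k}-g_k=\frac{f_j(f_k-g_k)-f_k(f_j-g_j)}{f_j+f_k}\in[-z,z].$$

The first assertion follows from this and (2).

Let $h=M(f)$ and fix $k$. Let $i$ begin the block of $g$ that contains $k$, and let $j$ end the block of $h$ that contains $k$. Then $\nu_{i-1}=0\le\nu_j$, so (4) gives

$$h_k\sum_{p=i}^jw_p\le\sum_{p=i}^jw_pT_p(f)\le(g_k+z)\sum_{p=i}^jw_p\hat R_p\le(g_k+z)\sum_{p=i}^jw_p.$$

For the lower bound it may be assumed that $g_k>z$. Now let $i$ begin the block of $h$, and let $j$ end the block of $g$, that contain $k$. Then $\nu_j=0\le\nu_{i-1}$, and the same chain holds with the inequalities reversed and $g_k-z$ in place of $g_k+z$. □

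By Lemma 1, $\sum_t\Gamma(f^t)<\infty$, so every limit point of the iterates is a maximizer. By Lemma 2, the whole sequence converges. **From now on, $g$ denotes its limit.** Write

$$e^t=f^t-g,\qquad r^t_k=e^t_{k-1}+e^t_k,\qquad \epsilon_t=\sum_{k=1}^m|r_k^t|,$$

and abbreviate $\Gamma(f^t)$, $V(f^t)$ and $D(g,f^t)$ by $\Gamma_t$, $V_t$ and $D_t$.

**Lemma 3.** *For all $t$, $\|e^t\|\le2\epsilon_t$.*

**Proof.** The maximizers are the points of $\Omega$ of the form $g_k+\theta(-1)^k$. Let $g'$ be one that minimizes $\|f^t-g'\|$, and put $a_k=(-1)^k(f_k^t-g'_k)$. Then $|a_k-a_{k-1}|=|r^t_k|$.

Suppose that $\|a\|>\epsilon_t$. Then the $a_k$ are non-zero and have a common sign, so $v_k=\operatorname{sign}(f_k^t-g_k')$ alternates. If $g'_{k-1}=g'_k$, then $v_{k-1}\ge v_k$, since $f^t$ is non-increasing. If $g'_m=0$, then $v_m=1$. Hence $g'+\theta v$ is a maximizer for small $\theta>0$, and it is closer to $f^t$. This contradiction shows that $\|f^t-g'\|\le\epsilon_t$.

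By Lemma 2, $\|g-g'\|\le\|f^t-g'\|$, and the lemma follows. □

For the rest of this section, assume (5) and choose the unit of length so that $\max d_k=1$. Then $1/(2K)\le w_k\le1$. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. Let

$$\lambda=\log(f^0_{m-1}/f^0_m)\ge0.$$

**Lemma 4.** *For $t\ge1$,*

$$f_k^t\asymp\pi_{k+1}\quad(k<m),\qquad f^1_m\ge c\pi_me^{-\lambda},\qquad f_m^{t+1}\ge cf_m^t.\tag{9}$$

*Moreover, $R_k(f^t)\asymp1$ for all $k$, and*

$$c\epsilon_t^2\le\Gamma_t\le C,\qquad cD_t\le V_t\le CD_t+\Gamma_t.\tag{10}$$

**Proof.** For positive $f\in\Omega_0$, monotonicity gives $\pi_{k+1}/2\le w_kT_k(f)\le\pi_k/2+\pi_{k+1}$. By (5) and the remark following (4),

$$\frac{\pi_{k+1}}{2K}\le M(f)_k\le3K^2\pi_{k+1}\qquad(k<m).$$

Since $T_m(f)\ge\pi_mf_m/(2f_{m-1})$, the same remark gives $M(f)_m\ge\pi_mf_m/(2Kf_{m-1})$. These bounds imply (9).

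It follows that $s_k(f^t)\asymp\pi_k$ and $R_k(f^t)\asymp1$. The same relations hold for the limit $g$. Thus $\Gamma_t\le C$, and (7) and Schwarz's inequality give

$$\Gamma_t\ge c\sum(r_k^t)^2/\pi_k\ge c\epsilon_t^2.$$

The bounds on $V_t$ follow from (7), because $D_t=\sum w_k\kappa(g_k,f^t_k)$ and $0\le B\le\Gamma$. □

The last coordinate is the only one that (9) does not keep away from zero. Those bounds allow it to become exponentially small before returning to a positive limit, which would stall the algorithm. The next lemma excludes this. Its proof compares the upper and lower envelopes of the future iterates.

**Lemma 5.** *If $q\ge2$ and $g_m>q^{-2}$, then $f_m^t\ge q^{-C}e^{-\lambda}$ for $1\le t\le q$.*

**Proof.** The hypothesis implies that $m\le2Kq^2$ and $\pi_m\ge cq^{-2}$. For $q$ bounded by a constant the assertion follows from (9), so suppose that $q$ is large.

Let $\theta=q^{-3}$. If $t\ge1$ and $f_m^t<\theta$, then $f^{t+1}_m\le T_m(f^t)\le C\theta<f_{m-1}^{t+1}$. So $\{m\}$ is a block of $f^{t+1}$, and $f_m^{t+1}=f_m^tR_m(f^t)$.

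Suppose that $f^\tau_m<\theta$, where $1\le\tau\le q$. Let $[a,b]$ be the maximal interval of positive integers containing $\tau$ on which $f_m^t<\theta$. Then $b<\infty$, since $g_m>\theta$. Also $R_m(f^b)>1$, and $f^a_m\ge c\theta e^{-\lambda}$ by (9). It suffices to show that

$$\log(f_m^a/f_m^\tau)\le C\log q.\tag{11}$$

For $a\le t\le b$, let

$$U_k^t=\max_{t\le u\le b}f_k^u,\qquad L_k^t=\min_{t\le u\le b}f_k^u.$$

Both are non-increasing in $k$, and both are $\asymp\pi_{k+1}$ for $k<m$. Recall that $\pi_k\asymp\pi_{k+1}$ for $1\le k<m$, by (5). Put

$$H_t=\sum_{k=0}^{m-1}\frac{U_k^t-L_k^t}{\pi_{k+1}},\qquad S_t=\sum_{k=1}^{m-1}\frac{(U_k^t-L_{k-1}^t)_+}{\pi_k},\qquad W_t=\frac{U^t_{m-1}-L^t_{m-1}}{\pi_m}.$$

Then $H_t$ is non-increasing and $H_b=0$. Since $R_m(f^b)>1$,

$$\log\frac{f_m^t}{f_m^{t+1}}\le\log\frac{s_m(f^t)}{s_m(f^b)}\le CW_t+\frac Cq\qquad(a\le t<b).\tag{12}$$

The main step is to show that

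$$S_t+W_t\le C(H_t-H_{t+1})+\frac Cq\qquad(a\le t<b).\tag{13}$$

Write $U,L$ for $U^t,L^t$, and $U',L'$ for $U^{t+1},L^{t+1}$. For $t\le u\le b$, let $\xi_k^u=f_k^u/s_k(f^u)$, so that

$$w_kT_k(f^u)=\pi_k\xi_k^u+\pi_{k+1}(1-\xi^u_{k+1}).$$

Since $\xi^u_k\le\frac12$, we have $\alpha_k\le\xi_k^u\le\beta_k$, where for $1\le k<m$

$$\alpha_k=\frac{L_k}{U_{k-1}+L_k},\qquad \beta_k=\frac{U_k}{L_{k-1}+U_k}-\gamma_k,\qquad \gamma_k=\frac{(U_k-L_{k-1})_+}{2(L_{k-1}+U_k)},$$

and where $\alpha_m=0$ and $\beta_m=\theta/L_{m-1}\le C/q$.

Let $[i,j]$ be a block of $(U'_0,\ldots,U'_{m-1})$, and choose $u\in[t,b-1]$ with $f_j^{u+1}=U'_j$. Then $f^{u+1}_{j+1}\le U'_{j+1}<U'_j$; for $j=m-1$ this holds because $U'_m<\theta$. So $j$ ends a block of $f^{u+1}$, and (4) gives

$$U'_j\sum_{k=i}^jw_k\le\sum_{k=i}^jw_kT_k(f^u)\le\sum_{k=i}^j[\pi_k\beta_k+\pi_{k+1}(1-\alpha_{k+1})].$$

Similarly, let $[i,j]$ be a block of $(L'_0,\ldots,L'_{m-1})$, and choose $u\in[t,b-1]$ with $f_i^{u+1}=L_i'$. Then $i$ begins a block of $f^{u+1}$, and

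$$L'_i\sum_{k=i}^jw_k\ge\sum_{k=i}^j[\pi_k\alpha_k+\pi_{k+1}(1-\beta_{k+1})].$$

Dividing by the block values and adding over blocks,

$$\sum_{k=0}^{m-1}\frac{\pi_k\alpha_k+\pi_{k+1}(1-\beta_{k+1})}{L'_k}\ \le\ \sum_{k=0}^{m-1}w_k\ \le\ \sum_{k=0}^{m-1}\frac{\pi_k\beta_k+\pi_{k+1}(1-\alpha_{k+1})}{U'_k}.$$

The numerators are at most $C\pi_{k+1}$. So replacing $L',U'$ by $L,U$ changes the outer sums by at most $C(H_t-H_{t+1})$. After this replacement, subtract the right sum from the left. For $1\le k<m$, the coefficient of $\pi_k$ is

$$\frac{\alpha_k}{L_k}-\frac{1-\alpha_k}{U_{k-1}}+\frac{1-\beta_k}{L_{k-1}}-\frac{\beta_k}{U_k}=\gamma_k\left(\frac1{L_{k-1}}+\frac1{U_k}\right)\ge c\,\frac{(U_k-L_{k-1})_+}{\pi_k^2}.$$

The coefficient of $\pi_m$ is

$$\frac{1-\beta_m}{L_{m-1}}-\frac1{U_{m-1}}\ge\frac{cW_t-C/q}{\pi_m}.$$

This proves (13).

Next,

$$H_t\le C\sum_{k=0}^{m-1}\log\frac{U_k}{L_k}=C\left[\log\frac{U_0}{L_{m-1}}+\sum_{k=1}^{m-1}\log\frac{U_k}{L_{k-1}}\right]\le C\log q+CS_t.$$

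By (13), there is an $A=A(K)\ge1$ such that $H_t\le A\log q+A(H_t-H_{t+1})$ for $a\le t<b$. Hence $H_{t+1}\le[1-1/(2A)]H_t$ as long as $H_t>2A\log q$. Since $H_a\le Cm\le Cq^2$ and $H_b=0$, there is an $a'\in[a,b]$ with

$$a'-a\le C\log q,\qquad H_{a'}\le2A\log q.$$

Now sum $\log(f_m^t/f_m^{t+1})$ over $a\le t<\tau$. Each term with $t<a'$ is at most $C$, by (9). The remaining terms total at most $CH_{a'}+C\tau/q$, by (12) and (13). This proves (11). □

The next lemma uses monotonicity to bound the part of the error that the likelihood barely detects. It plays the role of the inequality of Nash (1958) for the heat equation.

**Lemma 6.** *Let $q\ge2$ and $\Lambda=\log q+\lambda$. Then for $1\le t\le q$,*

$$D_t\le C\Lambda(\epsilon_t+1/q)\qquad\text{and}\qquad\delta_1(f^t,g)\le C\sqrt{\epsilon_t}.$$

**Proof.** Omit the index $t$, and let $v=f+g$. Since $f$ and $g$ are both non-increasing,

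$$2|e_k|\le|e_k+e_{k+1}|+|e_k-e_{k+1}|\le|r_{k+1}|+v_k-v_{k+1}\qquad(k<m).\tag{14}$$

For $k<m$, (9) gives $\kappa(g_k,f_k)\le e_k^2/f_k\le Ce_k^2/v_k$. Also $|e_k|/v_k\le\min(1,2\epsilon/v_k)$ by Lemma 3, and $v_0\le C$. Therefore

$$2\sum_{k<m}\frac{e_k^2}{v_k}\le\epsilon+\int_0^{v_0}\min\left(1,\frac{2\epsilon+1/q}x\right)dx\le C(\epsilon+1/q)\log q.$$

For the last coordinate,

$$\kappa(g_m,f_m)\le|e_m|+(g_m-f_m)_+\log_+(g_m/f_m).$$

If $g_m>q^{-2}$, this is at most $C\Lambda\epsilon$, by Lemmas 3 and 5. If $g_m\le q^{-2}$, use (9), which gives $\log_+(g_m/f_m)\le Cq+\lambda$. The bound is then $2\epsilon+C\Lambda/q$. The first assertion follows.

For the second, $\sum w_kv_k=2$ implies that $v_j\le4K/(j+1)$. Apply Lemma 3 for $k<j$ and for $k=m$, and apply (14) to the remaining indices. For every integer $j\ge1$, this gives

$$\sum_k|e_k|\le2\epsilon(j+1)+\epsilon+\frac{4K}{j+1}.$$

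If $\epsilon>0$, take $j=\lceil\epsilon^{-1/2}\rceil$ and recall that $\epsilon\le C$. If $\epsilon=0$, then $e=0$. □

**Theorem 1.** *Suppose that the counts are positive and that (5) holds. Let $f^0\in\Omega_0$ with $f^0_m>0$. Then $f^q$ converges to an NPMLE $g$. Further, there is a constant $C$, depending only on $K$, such that for all $q\ge2$*

$$\Gamma(f^q)\le C\frac{\Lambda^2}{q^2},\qquad \delta_\infty(f^q,g)\le C\frac\Lambda q,\qquad \delta_1(f^q,g)\le C\sqrt{\frac\Lambda q},\qquad D(g,f^q)\le C\frac{\Lambda^2}q,$$

*where $\Lambda=\log q+\log(f^0_{m-1}/f^0_m)$. In particular, $\Lambda=\log q$ for the uniform start.*

**Proof.** Convergence was shown after Lemma 2. The passage from an error bound to a rate follows a standard pattern; see, for example, Bolte et al. (2017). By (10) and Lemma 6, there is an $A=A(K)$ such that

$$V_t\le A\Lambda(\sqrt{\Gamma_t}+1/q),\qquad1\le t\le q.$$

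Let $p=\lceil q/2\rceil$, and suppose that $V_p>2A\Lambda/q$. Since $V_t$ is non-increasing, Lemma 1 then gives

$$V_t-V_{t+1}\ge\Gamma_t\ge\frac{V_t^2}{(2A\Lambda)^2},\qquad1\le t\le p.$$

It follows that $1/V_1\ge(2A\Lambda)^{-2}$ and that $1/V_{t+1}-1/V_t\ge(2A\Lambda)^{-2}$ for $t<p$. Thus $V_p\le(2A\Lambda)^2/p$. In either case, therefore, $V_p\le C\Lambda^2/q$.

The bound on $D(g,f^q)$ now follows from (10). Since $\Gamma_t$ is non-increasing,

$$\frac q2\,\Gamma_q\le\sum_{t=p}^q\Gamma_t\le V_p,$$

which is the bound on $\Gamma(f^q)$. By (10), $\epsilon_q\le C\Lambda/q$. Lemmas 3 and 6 give the other two bounds. □

When the limit is positive, the convergence eventually becomes geometric, with an explicit time scale.

**Corollary.** *Under the conditions of Theorem 1, suppose that $g_m>0$, and let $\sigma=\sum_{k=0}^m1/(w_kg_k)$. If $0<\eta<1$ and $q\ge C\sigma[\log(\sigma/\eta)+\lambda]$, then $\Gamma(f^q)\le\eta$ and $D(g,f^q)\le\eta$.*

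**Proof.** Note that $\sigma\ge4$. By Theorem 1, $\delta_\infty(f^t,g)\le1/(2\sigma)$ for all $t\ge C\sigma(\log\sigma+\lambda)$. For such $t$ we have $f^t\ge g/2$, so that $V_t\le C$ and

$$D_t\le\sum w_k(e_k^t)^2/f_k^t\le2\sigma\,\delta_\infty(f^t,g)^2\le C\sigma\Gamma_t.$$

Hence $V_t\le C\sigma\Gamma_t\le C\sigma(V_t-V_{t+1})$, and $V_t$ decreases by a factor of $1-c/\sigma$ or better at each step. Finally, $\Gamma_t\le V_t$ and $D_t\le CV_t$. □

## 4. Lower bounds

All four rates in Theorem 1 are attained by a nearly linear density with a short flat shoulder. In this section $c$ and $C$ are absolute constants, and the unit of length is chosen for convenience.

**Theorem 2.** *For every sufficiently large $q$, there are non-increasing positive counts on classes of equal width, satisfying (5) with $K=2$, for which the NPMLE $g$ is unique and the iterates from the uniform start satisfy*

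$$\Gamma(f^q)\ge c\frac{\log^2q}{q^2},\quad \delta_\infty(f^q,g)\ge c\frac{\log q}q,\quad \delta_1(f^q,g)\ge c\sqrt{\frac{\log q}q},\quad D(g,f^q)\ge c\frac{\log^2q}q.$$

**Proof.** Let $m$ be large and odd. Define $g$ by $g_m=2$, $g_0=g_1=g_2$, and

$$g_{k-1}-g_k=\begin{cases}1&\text{for odd }k\ge3,\\2&\text{for even }k\ge4.\end{cases}$$

Take $n_k=s_k(g)$ and $d_k=2/n$. Then $g_k\asymp m-k+1$ and $n\asymp m^2$, and (5) holds with $K=2$. The density $g$ fits the observed proportions exactly. So it is a maximizer, $\hat R_k=1$, $B=0$ and $V_t=D_t$. It is the only maximizer, because $g_0=g_1=g_2$ excludes alternating perturbations.

For the uniform start, $T(f^0)$ is already non-increasing. From (2),

$$e^1_0=e^1_1=0,\qquad e^1_2=-\tfrac14,\qquad e^1_k=\tfrac14(-1)^k\quad(3\le k<m),\qquad e^1_m=\tfrac12.$$

By Lemma 2, $\|f^t-g\|\le\frac12$ and $\|T(f^t)-g\|\le\frac12$ for all $t\ge1$. Since $g_{k-1}-g_k\ge1$ for $k\ge3$, the regression can alter only the coordinates $0,1,2$. That is,

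$$f_k^{t+1}=f_k^tR_k(f^t)\qquad(k\ge3,\ t\ge1).$$

By (7), $n\Gamma_t\asymp\sum(r_k^t)^2/n_k$ for $t\ge1$. Only $r^1_2$, $r^1_3$ and $r^1_m$ are non-zero at $t=1$. Together with Lemma 1, this gives

$$n\Gamma_1\le C,\qquad \sum_{t\ge1}n\Gamma_t\le nD_1\le C\sum_k\frac1{g_k}\le C\log m.\tag{15}$$

The alternating component of the error is measured by

$$\Psi_t=\sum_{k=3}^m(-1)^k\omega_k\chi_k\log\frac{f_k^t}{g_k},$$

where $\chi_k=\min\{1,2(k-2)/m\}$ for $k\ge2$, $\omega_k=1$ for $k<m$, and $\omega_m=\frac12$. In $\Psi_1$, each term with $k<m$ is at least $\chi_k/(5g_k)$, and the last term is bounded. So $\Psi_1\ge c\log m$.

Let $\rho_k=s_k(g)/s_k(f^t)$ and $R_k=R_k(f^t)$. Then $R_k=(\rho_k+\rho_{k+1})/2$ for $0<k<m$, and $R_m=\rho_m$. Therefore

$$\sum_{k=3}^m(-1)^k\omega_k\chi_k(R_k-1)=\frac12\sum_{k=3}^m(-1)^k(\chi_k-\chi_{k-1})(\rho_k-1).$$

The differences of $\chi$ are at most $2/m$, and they vanish unless $k\le m/2+3$, where $n_k\asymp m$. Since $|\rho_k-1|\le2|r^t_k|/n_k$, Schwarz's inequality bounds the absolute value of the right side by $C\sqrt{n\Gamma_t}/m$. Replacing $R_k-1$ by $\log R_k$ on the left introduces an error of at most

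$$C\sum_{k\ge3}(R_k-1)^2\le CnD(f^{t+1},f^t)\le Cn(\Gamma_t-\Gamma_{t+1}),$$

by Lemma 1. Summing over $t$ and using (15),

$$|\Psi_q-\Psi_1|\le C+\frac Cm\sqrt{q\log m}.$$

Fix a sufficiently small absolute constant $\eta>0$, and let $m$ be the smallest odd integer with $\eta m^2\log m\ge q$. Then $n\asymp m^2\asymp q/\log q$, and for large $q$

$$c\log m\le\Psi_q\le C\sum_k\frac{|e_k^q|}{g_k}.$$

Since $\sum1/g_k\le C\log m$, it follows that $\|e^q\|\ge c$ and $\sum(e_k^q)^2/g_k\ge c\log m$. Thus $\delta_\infty(f^q,g)\ge c/n$ and $D_q\ge c(\log m)/n$. By Lemma 3,

$$c\le\epsilon_q^2\le n\sum(r^q_k)^2/n_k\le Cn^2\Gamma_q.$$

These are three of the asserted bounds.

For the fourth, (15) gives $n\Gamma_q\le C(\log m)/q\le C/m^2$, and so $\sum(r_k^q)^2\le C/m$. Hence

$$\big|\,|e_j^q|-|e_k^q|\,\big|\le C\sqrt{|j-k|/m}$$

for all $j$ and $k$. As $\|e^q\|\ge c$, at least $cm$ of the $|e_k^q|$ exceed a positive absolute constant. So $\delta_1(f^q,g)\ge cm/n\ge c/m$. □

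It remains to show that the improvement over $1/q$ requires both a restriction on the data and the isotonic step.

**Proposition.** *Let $q\ge1$, and let $f^0$ be uniform.*

(a) *There are positive counts on three classes, with $K$ of order $q$, for which $\Gamma(f^q)\ge c/q$ and $\delta_\infty(f^q,g)\ge c$.*

(b) *If $M$ is replaced by $T$, there are positive counts on classes of equal width, satisfying (5) with $K=2$, for which $l(f^q)/n$ is at least $c/q$ below its maximum over all piecewise linear densities with the given knots.*

**Proof.** For either iteration, $l(f^{t+1})-l(f^t)\ge nD(f^{t+1},f^t)$, by Lemma 1 or by (8) with $h=T(f)$. Pinsker's and Schwarz's inequalities then give

$$\delta_1(f^q,f^p)^2\le2q\,[l(f^q)-l(f^p)]/n,\qquad p\le q.\tag{16}$$

For (a), take counts $3N,1,N$ and widths $d_k=n_k/n$ for $k=2,3$, with $d_1=N/n$. The unique maximizer is the exact fit $g=(5,1,1,1)$. Also

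$$f^1=\left(3,\ 3-\tfrac2{N+1},\ 1,\ 1\right),$$

so that $\Gamma_1\le C/N$. All $w_k$ are at least $1/10$. If $N$ is a sufficiently large constant multiple of $q$, then (16) gives $\|f^q-f^1\|\le\frac14$. In that case $|f_0^q-g_0|\ge1$ and $s_2(f^q)/s_2(g)\ge\frac32$. By (7), $\Gamma_q\ge\pi_2\phi(\frac32)\ge c/q$.

For (b), let $m$ be a multiple of $4$, and take $d_k=1/m$ and $n_k=4m+(-1)^k$. The density $g_k=1+(-1)^kk/(2m)$ fits exactly, and $[l(g)-l(f^0)]/n\le1/(16m^2)$. By (16), $m$ can be chosen of order $\sqrt q$ so that $\delta_1(f^q,f^0)\le1/200$. There are then indices $i\le m/4$ and $j\ge3m/4$ at which $f^q$ is within $1/50$ of $1$. So $(-1)^k(f_k^q-g_k)$ changes by at least $1/5$ between $k=i$ and $k=j$, and

$$\sum_k|s_k(f^q)-s_k(g)|\ge\tfrac15.$$

The fitted class probabilities are therefore at $\ell^1$ distance at least $1/(10m)$ from the observed proportions. Pinsker's inequality gives $[l(g)-l(f^q)]/n\ge1/(200m^2)\ge c/q$. □
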